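# A Minimax Learner for Additive Models under Heterogeneous Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study additive regression when the inputs shift between training and testing, and some features shift much more than others. For general function classes, the known guarantee that exploits this heterogeneity covers two features and requires *conditional completeness*, a closure condition that ties the classes to the training distribution. We remove this condition. We determine the worst-case sample complexity, up to logarithmic factors, for any fixed number of features, any metric entropy bounds and any pattern of marginal density ratios. One estimator attains it without knowing either input distribution or the size of the shift. For smooth additive models the resulting rate is exact up to constants. For very rich classes a second term appears, which we show is the price of not knowing the training input distribution.

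## 1 Introduction

Covariate shift rarely affects all features equally. The distribution of a complex feature, such as an image, may barely move while its association with a simple feature changes completely. The usual analysis multiplies the training error by a bound $\bar\nu$ on the joint density ratio. It therefore charges the largest shift to the most complex part of the model.

Simchowitz et al. (2023) showed that this can be too pessimistic. They consider a regression function $f_1(X_1)+f_2(X_2)$, where $f_j$ lies in a class with metric entropy of order $\epsilon^{-p_j}$. Suppose that $p_1\ge p_2$ and that the marginal density ratio of $X_1$ is at most $\nu_1\le\bar\nu$. Their bound on the test risk of least squares is, up to logarithms,
$$
\nu_1\,r_n(p_1)+\bar\nu\,r_n(p_2)+\bar\nu\,n^{-\min(1,\,2/p_1)},\tag{1}
$$
where $r_n(p)=n^{-2/(2+p)}$ for $p\le2$ and $r_n(p)=n^{-1/p}$ for $p>2$. The bound assumes conditional completeness: near the truth, the first class must be closed under subtracting the conditional mean, given $X_1$, of the error in the second component. This restricts the unknown dependence between the features. It leaves open whether any learner benefits from heterogeneous shift without such a restriction, and what the optimal rate is.

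In this paper we answer both questions. Consider $d$ features with exponents $p_1\ge\dots\ge p_d>0$. Let $\nu_{[k]}$ bound the joint density ratio of the $k$ most complex features, so that $\bar\nu=\nu_{[d]}$. With no condition on the dependence between features, our learner has test risk of order at most
$$
\max_{k\le d}\Big(\frac{\nu_{[k]}}{n}\Big)^{\frac{2}{2+p_k}}+\Big(\frac{\bar\nu}{n}\Big)^{\frac{2}{p_1}}.\tag{2}
$$
We prove that (2) is optimal up to constants when $p_1\le2+p_d$, and up to a power of $\log\bar\nu$ otherwise. Bounds on the shift of any other subset of features do not improve it. The general versions of our theorems allow arbitrary entropy bounds.

For $d=2$, the rate (2) is never worse than (1), and it tends to zero whenever $\bar\nu=o(n)$. Without conditional completeness, the best earlier guarantee we know for general classes is $(\bar\nu/n)^{2/(2+p_1)}$. It follows by running the method of Amortila et al. (2024) on a cover of the whole model, and it has the form found by Ma et al. (2023) for kernel classes. As an illustration, take $p_1=2$, $p_2=1/2$, $\nu_1=2$ and $\bar\nu=\sqrt n$. That guarantee is $n^{-1/4}$, the bound (1) is $n^{-3/10}$, and the optimal rate is $n^{-2/5}$.

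Additive regression without shift goes back to Stone (1985). Van de Geer and Muro (2015) recover a smooth component at its own rate, under conditions on the joint law of the features. Dong and Ma (2023) bound the test error of additive models by their training error when the marginals agree. Orthogonal statistical learning (Foster and Syrgkanis, 2023) protects a simple target from a complex nuisance, but here it would require estimates of conditional means, on which we assume nothing.

Our learner combines two established ideas. The first is estimation through tests between convex sets (Le Cam, 1973; Birgé, 1983). The second is the use of label-independent weights that balance a nuisance class (Donoho, 1994; Hirshberg and Wager, 2021), which Gu et al. (2026) recently developed for scalar parameters with black-box nuisances. The analysis uses residualization, as in Robinson (1988), together with density-ratio weighting, as in the debiasing of functionals under covariate shift (Chernozhukov et al., 2023; Lan et al., 2025). Those methods estimate their weights. In our argument the population weights only certify that the tests are informative, and they are never estimated.

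## 2 Problem Statement

We observe $n\ge2$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_d)$ has law $P$. The features take values in arbitrary measurable spaces. A predictor $\hat h$ is evaluated by
$$
\|\hat h-h_0\|_Q^2=\int(\hat h-h_0)^2\,dQ,
$$
where $h_0$ is the regression function and $Q$ is the test input distribution. Both $P$ and $Q$ are unknown, and no test inputs are observed.

For $S\subseteq[d]=\{1,\dots,d\}$, we write $X_S$ for the corresponding features and $P_S,Q_S$ for their laws. We write $Pg$ and $P_ng$ for population and sample averages. The constants $C,c>0$ depend only on $d$ unless stated otherwise, and may change between lines.

### 2.1 Assumptions and Identification

**Assumption 2.1 (Additive Model).** We have $Y=h_0(X)+\xi$ with $h_0(x)=\sum_jf_{0,j}(x_j)$. Each $f_{0,j}$ lies in a known class $\mathcal F_j$ of measurable $[-1,1]$-valued functions. The noise satisfies $\mathbb E[e^{s\xi}\mid X]\le e^{s^2/2}$ for all real $s$.

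**Assumption 2.2 (Entropy).** There are nonincreasing functions $H_j:(0,1]\to[1,\infty)$ such that $\mathcal F_j$ has an $\epsilon$-cover in the supremum norm with at most $e^{H_j(\epsilon)}$ elements.

The centers need not belong to the class, and we take them to be $[-1,1]$-valued. We write $\mathcal F_S=\sum_{j\in S}\mathcal F_j$, with $\mathcal F_\emptyset=\{0\}$, and $H_S=\sum_{j\in S}H_j$.

**Assumption 2.3 (Heterogeneous Shift).** For every nonempty $S\subseteq[d]$, we have $Q_S\le\nu_SP_S$ with $1\le\nu_S<\infty$.

Marginalization preserves such bounds, so we may assume that $\nu_S\le\nu_T$ whenever $S\subseteq T$. We set $\bar\nu=\nu_{[d]}$.

These assumptions do not identify the individual components, so we work with a different decomposition. Let $E_kg=\mathbb E_P[g\mid X_{[k]}]$ for $k\ge1$, let $E_0g=0$, and put $\Delta_k=E_k-E_{k-1}$. Every bounded $g$ equals $\sum_k\Delta_kg$. For an additive function, the $k$-th increment is a function of the first $k$ features, and it involves only the components $k,\dots,d$. The next proposition expresses its test moments as training moments.

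**Proposition 2.4.** Let $w$ and $t$ be bounded functions of $X_{[k]}$ with $0\le w\le\nu$ and $Pw\le1$. Put $a=\Delta_k(wt)$ and $r^2=P(wt^2)$. Then for every bounded $g$,
$$
P(ag)=P(wt\,\Delta_kg).
$$
In particular, $P(ag)=0$ if $g\in\mathcal F_j$ with $j<k$. Moreover,
$$
\|a\|_\infty\le2\nu\|t\|_\infty,\qquad P|a|\le2r,\qquad Pa^2\le\nu r^2 .
$$

## 3 Convex-Hull Learner for Additive Models

The simplest approach is least squares over $\mathcal F_{[d]}$. It can accept a wrong simple component in exchange for fitting noise with the complex one. Without conditional completeness, it may then gain nothing from the heterogeneity of the shift. Ma et al. (2023) give a related failure for constrained kernel regression.

**Proposition 3.1.** Let $d=2$, $p>0$ and $\bar\nu\ge2$. For every $n$ there is an instance with Gaussian noise, $H_1(\epsilon)=3\epsilon^{-p}$, $|\mathcal F_2|=2$ and $Q\le\bar\nu P$, in which neither marginal shifts and least squares has expected test risk at least $c\min\{1,\bar\nu n^{-2/(2+p)}\}$.

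To prevent this exchange, we test one block of components at a time, and let the other components range over their *convex hull*. In the following definition, functions are identified with their vectors of values at the $n$ training inputs. The vector of labels is $\mathbf Y$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ are the Euclidean inner product and norm.

**Definition 3.2 (Convex-Hull Learner).** For each nonempty $B\subseteq[d]$ and each scale $\epsilon\in\{2^{-l}:1\le l\le\lceil\log_2n\rceil\}$, define a test as follows.

1. Add together fixed $\epsilon$-covers of the classes $\mathcal F_j$, $j\in B$. This gives a $d\epsilon$-cover $V_{B,\epsilon}$ of $\mathcal F_B$ with at most $e^{H_B(\epsilon)}$ elements.
2. Form the symmetric compact convex set
$$
\mathcal K_{B,\epsilon}=\overline{\operatorname{conv}}\,(\mathcal F_{B^c}-\mathcal F_{B^c})+[-2d\epsilon,2d\epsilon]^n .
$$
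3. For each $v\in V_{B,\epsilon}-V_{B,\epsilon}$ outside $\mathcal K_{B,\epsilon}$, let $\pi_v$ be its Euclidean projection onto $\mathcal K_{B,\epsilon}$. Put $e_v=(v-\pi_v)/\|v-\pi_v\|_2$.
4. A function $h$ *passes* if, for all such $v$,
$$
|\langle e_v,\mathbf Y-h\rangle|<\tau_{B,\epsilon}:=2\sqrt{H_B(\epsilon)+\log(1/\epsilon)} .
$$

Find the largest scale $\epsilon$ for which some $h\in\mathcal F_{[d]}$ passes all tests at all scales up to $\epsilon$. Output such a function as $\hat h$. If there is no such scale, output any element of $\mathcal F_{[d]}$.

Passing is an open condition, so $\hat h$ can be chosen as the first suitable element of a fixed countable dense subset. The directions $e_v$ do not depend on the labels, and their number depends only on the classes in $B$.

**Lemma 3.3 (Structure of the Error).** Fix a scale $\epsilon$. Under Assumptions 2.1 and 2.2, with probability at least $1-2^{d+2}\epsilon^2$, every nonempty $B$ satisfies
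$$
\hat h-h_0\ \in\ 2\mathcal K_{B,\epsilon}+\{z\in\mathbb R^n:\|z\|_2\le2\tau_{B,\epsilon}\}.
$$

On the sample, the error is thus the sum of three parts: a function of the features outside $B$, a uniformly small vector, and a vector of bounded Euclidean length. The weight in Proposition 2.4 is orthogonal to the first part in the population. Its $L_1$ and $L_2$ bounds control the other two.

To state the rates, define
$$
\Gamma(\epsilon)=\max_{S\ne\emptyset}\ \nu_S\min_{j\in S}H_j(\epsilon),\qquad
\Psi(\epsilon)=\max_j\max_\delta\ \delta^2H_j(\delta),
$$
$$
\bar\Psi(\epsilon)=\log(1/\epsilon)+\max_j\Big(\sum_\delta\delta\sqrt{H_j(\delta)}\Big)^2 .
$$
Here and below, $\epsilon\le1/2$ is a power of two and $\delta$ ranges over $\{\epsilon,2\epsilon,\dots,1\}$. We have $\Psi\le\bar\Psi\le C\Psi\log^2(1/\epsilon)$. If the features are numbered so that $H_1(\epsilon)\ge\dots\ge H_d(\epsilon)$, then monotonicity of $\nu_S$ gives
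$$
\Gamma(\epsilon)=\max_k\nu_{[k]}H_k(\epsilon).\tag{3}
$$

**Theorem 3.4 (Test Risk Rates).** Suppose Assumptions 2.1, 2.2 and 2.3 hold. If
$$
n\epsilon^2\ \ge\ \Gamma(\epsilon)+\bar\nu\,\bar\Psi(\epsilon),
$$
then the convex-hull learner satisfies $\mathbb E\|\hat h-h_0\|_Q^2\le C\epsilon^2$.

The learner uses neither the numbers $\nu_S$ nor an ordering of the features. The same output therefore satisfies the theorem for every $Q$, at the best $\epsilon$ available for that $Q$. The guarantee is statistical: the learner enumerates covers, and we make no claim of computational efficiency.

**Unbounded Density Ratios:** The proof also applies when $Q$ has total mass below one. Given any $Q\ll P$, we may restrict it to the set where $dQ_S/dP_S\le\nu_S$ for all $S$. The bound then holds with an additional $4d^2$ times the discarded mass.

**Alternate Entropy Assumption:** Appendix A replaces Assumption 2.2 by a bound on uniform $L_2$ entropy, at the cost of a factor $\log^2n$ in the sample size. This covers the entropy conditions used for (1).

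## 4 Minimax Rates Under Heterogeneous Shift

For given classes and given bounds $(\nu_S)$, let
$$
\mathfrak M_n=\inf_{\hat h}\ \sup_{P,Q,h_0}\ \mathbb E\|\hat h-h_0\|_Q^2 .
$$
The supremum is over instances that satisfy Assumptions 2.1 and 2.3 with standard Gaussian noise. The infimum is over all estimators, additive or not. From now on we assume $\nu_S\ge2$ for all $S$.

**Theorem 4.1 (Lower Bound).** Fix $(H_j)$, $(\nu_S)$, $n$ and $\epsilon$. If
$$
n\epsilon^2\ \le\ c\Big(\Gamma(\epsilon)+\frac{\bar\nu\,\Psi(\epsilon)}{\log\bar\nu}\Big),
$$
then there are classes satisfying Assumption 2.2 for which $\mathfrak M_n\ge c\epsilon^2$. If $n\epsilon^2\le c\,\Gamma(\epsilon)$, this holds even when $P$ and $Q$ are known.

Together, Theorems 3.4 and 4.1 show that the worst-case sample complexity is
$$
\frac{\Gamma(\epsilon)+\bar\nu\Psi(\epsilon)}{\epsilon^2}.
$$
The first term is exact up to constants. The second is exact up to a factor $\log^2(1/\epsilon)\log\bar\nu$.

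**Corollary 4.2 (Polynomial Entropy).** Let $H_j(\epsilon)=A\epsilon^{-p_j}$ with $A\ge1$ and $p_1\ge\dots\ge p_d>0$, and let $\bar\nu\le n$. Put $R_n=\max_k(\nu_{[k]}/n)^{2/(2+p_k)}$. Then
$$
c\bigg[R_n+\Big(\frac{\bar\nu}{n\log\bar\nu}\Big)^{2/p_1}\bigg]\ \le\ \sup_{\mathcal F_1,\dots,\mathcal F_d}\mathfrak M_n\ \le\ C\bigg[R_n+\Big(\frac{\bar\nu}{n}\Big)^{2/p_1}\bigg].
$$
The supremum is over classes satisfying Assumption 2.2, and the constants depend on $d$, $A$ and the exponents. If $p_1\le2+p_d$, both sides are of order $R_n$.

**Remark 4.3.** When the second term dominates, we do not close the logarithmic gap. Its lower bound also concerns the worst classes with the given entropy, and particular classes may be easier. The first term, in contrast, is attained by standard classes, as the next example shows.

**Example 4.4 (Smooth additive models).** Let $\mathcal F_j$ be the unit Hölder ball of smoothness $\beta_j$ on $[0,1]$, where $1/2\le\beta_1\le\dots\le\beta_d$. For $\bar\nu\le n$, these particular classes satisfy
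$$
\mathfrak M_n\asymp\max_k\Big(\frac{\nu_{[k]}}{n}\Big)^{\frac{2\beta_k}{2\beta_k+1}},
$$
with constants depending on $d$ and the $\beta_j$. Each component pays for the joint shift of its own feature and all rougher ones. No smoothness of the input distribution is needed.

**Example 4.5 (Spurious correlation).** Let $d=2$ and $\nu_{\{1\}}=\nu_{\{2\}}=2$, so that mainly the dependence between the features changes. For $p_2\le p_1\le2+p_2$, the optimal rate is $n^{-2/(2+p_1)}+(\bar\nu/n)^{2/(2+p_2)}$. The change in dependence is paid for at the exponent of the simpler class.

**Example 4.6 (Finite classes).** Suppose we know only that $\log|\mathcal F_j|\le m_j$, where $m_j\ge1$. Then $\Psi=\max_jm_j$. The usual bound $\min\{1,\bar\nu\max_jm_j/n\}$ cannot be improved by more than a factor of order $\log\bar\nu$, even if all proper marginals barely shift. The gain in (2) arises because a nonparametric class has most of its entropy at small scales.

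## 5 Extension to Known Training Inputs

In the construction behind the term $\bar\nu\Psi$, a hidden part of the complex feature is associated with a rare combination of the other features. Knowledge of $P$ would reveal this association. In fact, it removes the term altogether.

**Theorem 5.1 (Rates with Known $P$).** Suppose Assumptions 2.1, 2.2 and 2.3 hold, and that $P$ and $(\nu_S)$ are known while $Q$ is not. If $n\epsilon^2\ge\Gamma(\epsilon)+\bar\nu\log(1/\epsilon)$, then some estimator satisfies $\mathbb E\|\hat h-h_0\|_Q^2\le C\epsilon^2$. In the setting of Corollary 4.2, the worst-case minimax rate with known $P$ is $R_n$ for all exponents, whether or not $Q$ is known.

The difference can be polynomial. Take $d=2$, $p_1>2+p_2$, $\nu_{\{1\}}=2$ and $\bar\nu=n^\alpha$ with $2/(2+p_1)<\alpha<1$. Then the lower bound of Corollary 4.2 exceeds $R_n$ by a positive power of $n$.

## A Alternate Assumption: Uniform $L_2$ Entropy

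Suppose only that $\mathcal F_j$ has an $\epsilon$-cover of size $e^{H_j(\epsilon)}$ in $L_2(R)$ for every probability measure $R$, and that the usual measurability conditions hold. Then Theorem 3.4 holds with $H_j(\epsilon)$ replaced by $CH_j(c\epsilon)\log^2n$, both in the learner and in the condition on $n$. The proofs in Appendix B use covers in three places, which change as follows.

1. **The tests.** Definition 3.2 and Lemma 3.3 need supremum-norm covers only on the sample. A $[-1,1]$-valued class with fat-shattering dimension $m$ at scale $c\epsilon$ has such a cover of logarithmic size at most $C(m+1)\log^2(2n/\epsilon)$ (Alon et al., 1997). The Varshamov–Gilbert bound on a shattered set gives $m\le CH_j(c'\epsilon)$. All scales used are at least $1/(2n)$.

2. **Chaining.** In Lemma B.1, take covers in $L_2(R)$, where $R$ is the average of the probability measures proportional to $|a|P_n$ and $a^2P_n$. The bounds on the remainder and on the links change by at most a factor of two.

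3. **The population net.** In the proof of Theorem 3.4, take $\psi$ from a cover in $L_2(R)$ with $R=(w_k+w_{k-1})P/2$. Here $w_k=dQ_{[k]}/dP_{[k]}$ and $w_0=1$. Jensen's inequality gives $\|\Delta_kg\|_Q\le2\|g\|_R$, so (6) below still holds.

## B Proofs

### B.1 Identification

*Proof of Proposition 2.4.* The operators $E_k$ are nested orthogonal projections in $L_2(P)$, so $\Delta_k$ is an orthogonal projection. Self-adjointness gives the identity. If $j<k$ and $g\in\mathcal F_j$, then $E_kg=E_{k-1}g=g$, so $\Delta_kg=0$.

Each $E_k$ is a contraction in $L_\infty(P)$ and in $L_1(P)$. Hence $\|a\|_\infty\le2\nu\|t\|_\infty$ and $P|a|\le2P(w|t|)\le2r$, where the last step uses Cauchy–Schwarz and $Pw\le1$. Finally, $Pa^2\le P(w^2t^2)\le\nu r^2$. ∎

### B.2 Tests

*Proof of Lemma 3.3.* Condition on the inputs. Each $\langle e_v,\mathbf Y-h_0\rangle$ is sub-Gaussian with variance proxy one. So $h_0$ fails the test $(B,\epsilon')$ with probability at most
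$$
2\exp\big(2H_B(\epsilon')-\tau_{B,\epsilon'}^2/2\big)=2(\epsilon')^2 .
$$
The sum over all $B$ and all scales $\epsilon'\le\epsilon$ is at most $2^{d+2}\epsilon^2$. Outside this event, $h_0$ passes all tests up to scale $\epsilon$. By construction, so does $\hat h$.

Fix $B$ and drop the subscripts. Write $\hat h=g+\phi$ and $h_0=g_0+\phi_0$, with $g,g_0\in\mathcal F_{B^c}$ and $\phi,\phi_0\in\mathcal F_B$. Choose $\psi,\psi_0\in V$ within $d\epsilon$ of $\phi,\phi_0$, and put $v=\psi-\psi_0$. Then
$$
u:=\hat h-h_0=v+\kappa\qquad\text{for some }\kappa\in\mathcal K .
$$
If $v\in\mathcal K$, then $u\in2\mathcal K$ and we are done.

Otherwise, since $-\kappa\in\mathcal K$, the projection inequality gives $\langle e_v,-\kappa-\pi_v\rangle\le0$. Therefore
$$
\|v-\pi_v\|_2\le\langle e_v,v+\kappa\rangle=\langle e_v,\mathbf Y-h_0\rangle-\langle e_v,\mathbf Y-\hat h\rangle\le2\tau .
$$
The decomposition $u=(\pi_v+\kappa)+(v-\pi_v)$ proves the claim. ∎

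### B.3 Rates

We use the following consequence of Bousquet's (2002) inequality. Let $\mathcal G$ be a class that is separable in the supremum norm, with $|g|\le b$ and $Pg^2\le\sigma^2$ for all $g\in\mathcal G$. Put $Z=\sup_{g\in\mathcal G}|(P_n-P)g|$. With probability at least $1-e^{-\lambda}$,
$$
Z\le2\mathbb EZ+C\big(\sigma\sqrt{\lambda/n}+b\lambda/n\big).\tag{4}
$$
For a single function and $\lambda\ge1$, the term $\mathbb EZ\le\sigma/\sqrt n$ can be absorbed into the others.

**Lemma B.1.** Let $a$ be a fixed function with $|a|\le8d\nu$, $P|a|\le2r$ and $Pa^2\le\nu r^2$, where $r\ge\epsilon$. Let $\lambda\ge1$ satisfy $\nu\lambda\le(2d+2)n\epsilon^2$. Each of the following holds with probability at least $1-2e^{-\lambda}$.

- (i) $P_n|a|\le Cr$ and $P_na^2\le C\nu r^2$.
- (ii) For a fixed $g$ with $|g|\le2d$, we have $|(P_n-P)(ag)|\le Cr\epsilon$.
- (iii) If also $\nu\bar\Psi(\epsilon)\le n\epsilon^2$, then for a fixed $j$, we have $Z_j:=\sup_{f\in\mathcal F_j}|(P_n-P)(af)|\le Cr\epsilon$.

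*Proof.* For the functions $|a|$, $ag$ and $af$, we may take $\sigma\le C\sqrt\nu\,r$ and $b\le C\nu$. The deviation term in (4) is then at most $C(r\epsilon+\epsilon^2)\le Cr\epsilon$. For $a^2$, we may take $\sigma\le C\nu^{3/2}r$ and $b\le C\nu^2$. The deviation term is then at most $C\nu(r\epsilon+\epsilon^2)\le C\nu r^2$. This proves (i) and (ii).

For (iii), it remains to bound $\mathbb EZ_j$. Let $f_{(\delta)}$ be a nearest point to $f$ in a $\delta$-cover, and take $f_{(1)}=0$. Then
$$
f=(f-f_{(\epsilon)})+\sum_{\epsilon\le\delta\le1/2}(f_{(\delta)}-f_{(2\delta)}).
$$
Symmetrize and condition on the inputs. The remainder contributes at most $\epsilon P_n|a|$ to the Rademacher average. At scale $\delta$ there are at most $e^{2H_j(\delta)}$ links, each bounded by $3\delta$. By the maximal inequality for sub-Gaussian variables, they contribute at most $C\delta\sqrt{H_j(\delta)P_na^2/n}$. Taking expectations gives
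$$
\mathbb EZ_j\le2\epsilon P|a|+C\sqrt{Pa^2/n}\,\sum_\delta\delta\sqrt{H_j(\delta)}\le4r\epsilon+Cr\sqrt{\nu\bar\Psi(\epsilon)/n}\le Cr\epsilon .
$$
Now apply (4). ∎

*Proof of Theorem 3.4.* The hypothesis implies $\epsilon\ge n^{-1/2}$, so $\epsilon$ is one of the learner's scales. Number the features so that $H_1(\epsilon)\ge\dots\ge H_d(\epsilon)$, and put $u=\hat h-h_0$. We bound each increment $\Delta_ku$ separately.

Fix $k$ and set
$$
B=\{k,\dots,d\},\qquad w=\frac{dQ_{[k]}}{dP_{[k]}},\qquad\nu=\nu_{[k]},\qquad\lambda=H_B(\epsilon)+2\log(1/\epsilon).
$$
Since $H_B(\epsilon)\le dH_k(\epsilon)$, equation (3) and the hypothesis give
$$
\nu\lambda\le(d+2)n\epsilon^2,\qquad\nu\tau_{B,\epsilon}^2\le Cn\epsilon^2,\qquad\nu\bar\Psi(\epsilon)\le n\epsilon^2.\tag{5}
$$

*Step 1: a finite family of weights.* Let $\phi_0=\sum_{j\in B}f_{0,j}$. For each $\psi\in V_{B,\epsilon}$, define
$$
t=\Delta_k(\psi-\phi_0),\qquad r=\|t\|_Q,\qquad a=\Delta_k(wt).
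$$
These objects do not depend on the data. We have $|t|\le4d$ and $r^2=P(wt^2)$. By Proposition 2.4 and (5), Lemma B.1 applies whenever $r\ge\epsilon$.

There are at most $e^{H_B(\epsilon)}$ choices of $\psi$. So, with probability at least $1-C\epsilon^2$, parts (i) and (iii) hold for all $j$ and all $\psi$ with $r\ge\epsilon$. We work on the intersection of this event with the event of Lemma 3.3.

Choose $\psi$ within $d\epsilon$ of the $\mathcal F_B$-part of $\hat h$. Since $\Delta_k$ annihilates the other components, the corresponding $t$ satisfies
$$
\|\Delta_ku-t\|_Q\le2d\epsilon.\tag{6}
$$
We claim that $r\le C\epsilon$. To prove this, we may assume $r\ge\epsilon$.

*Step 2: a lower bound on $P_n(au)$.* By Proposition 2.4 and (6),
$$
P(au)=\int t\,\Delta_ku\,dQ\ \ge\ r^2-2dr\epsilon .
$$
Also $|(P_n-P)(au)|\le2\sum_jZ_j\le Cr\epsilon$. Hence $P_n(au)\ge r^2-Cr\epsilon$.

*Step 3: an upper bound on $P_n(au)$.* For $j<k$ and $f\in\mathcal F_j$, we have $P(af)=0$, and so $|P_n(af)|\le Z_j$. A linear functional has the same supremum over a set and over its closed convex hull. Lemma 3.3 therefore gives
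$$
P_n(au)\le4\sum_{j<k}Z_j+4d\epsilon\,P_n|a|+2\tau_{B,\epsilon}\sqrt{P_na^2/n}\le Cr\epsilon .
$$
The last step uses Lemma B.1 and (5).

*Step 4: conclusion.* Steps 2 and 3 give $r\le C\epsilon$. By (6), $\|\Delta_ku\|_Q\le C\epsilon$. Since $Q\ll P$, the identity $u=\sum_k\Delta_ku$ holds $Q$-almost surely. A union bound over $k$ gives $\|u\|_Q\le C\epsilon$ with probability at least $1-C\epsilon^2$. On the remaining event, $\|u\|_Q^2\le4d^2$. ∎

*Proof of Theorem 5.1.* Number the features as in the previous proof. For each $k$, let $B=\{k,\dots,d\}$ and write $f_B=\sum_{j\in B}f_j$.

For each $v\in V_{B,\epsilon}-V_{B,\epsilon}$, put $t=\Delta_kv$. Let $w$ maximize $P(wt^2)$ over functions of $X_{[k]}$ with $0\le w\le\nu_{[k]}$ and $Pw\le1$. A maximizer exists by weak-$*$ compactness. Let $r^2$ be the maximum, and put $a=\Delta_k(wt)$. These objects are determined by the known quantities, and $\|t\|_Q\le r$ for every admissible $Q$.

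For a constant $C_0$ chosen below, output the sum of any tuple $(f_1,\dots,f_d)$ that satisfies
$$
|P_n[a(Y-f_B)]|<C_0r\epsilon\qquad\text{for all }(k,v)\text{ with }r\ge\epsilon .
$$
If no tuple is accepted, output any element of $\mathcal F_{[d]}$.

Take $\lambda=2H_B(\epsilon)+2\log(1/\epsilon)$. Apply Lemma B.1(i), and apply (ii) to $g=v$ and to $g=f_{0,B^c}$. Conditionally on the inputs, we also have $|P_n(a\xi)|\le\sqrt{2\lambda P_na^2/n}$ with probability at least $1-2e^{-\lambda}$. By a union bound, all these statements hold for all $(k,v)$ with $r\ge\epsilon$, with probability at least $1-C\epsilon^2$.

We have $Y-f_{0,B}=f_{0,B^c}+\xi$ and $P(af_{0,B^c})=0$. So on this event the true tuple is accepted, provided $C_0$ is large enough.

Now take any accepted tuple, and choose $v$ within $2d\epsilon$ of $f_B-f_{0,B}$. If $r\ge\epsilon$, then
$$
r^2=P(av)\le P_n[a(f_B-f_{0,B})]+2d\epsilon P_n|a|+Cr\epsilon\le(2C_0+C)r\epsilon .
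$$
In either case $r\le C\epsilon$, so $\|\Delta_k(\hat h-h_0)\|_Q\le r+4d\epsilon\le C\epsilon$. We conclude as in Step 4.

For polynomial entropy, $\bar\nu\log(1/\epsilon)\le C\,\Gamma(\epsilon)$, which gives the upper bound $CR_n$. The last sentence of Theorem 4.1 gives the matching lower bound. ∎

### B.4 Lower Bounds

*Proof of Theorem 4.1.* We first make a reduction. It suffices to prove the risk bound under a law $Q^0$ with $Q^0_T\le2d\,\nu_TP_T$ for all $T$. Indeed, the mixture
$$
Q=\Big(1-\frac1{4d}\Big)P+\frac1{4d}Q^0
$$
has marginal ratios at most $1+\nu_T/2\le\nu_T$, and its risk is at least $1/(4d)$ times the risk under $Q^0$. It also suffices to treat the two terms of the hypothesis separately. Below, $\mathbf e_j$ denotes the $j$-th standard basis vector.

**The term $\Gamma$.** Let $S$ attain the maximum in $\Gamma(\epsilon)$, and put $N=\lfloor\min_{j\in S}H_j(\epsilon)\rfloor$. The features outside $S$ are constant and their classes are $\{0\}$.

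For $j\in S$, let $X_j=(I,b_j)$, where $I$ is uniform on $[N]$. Under $P$, and independently of $I$, the vector $b=(b_j)_{j\in S}$ equals $0$ with probability $1/\nu_S$. Otherwise it is uniform on $\{\mathbf e_j:j\in S\}$. Under $Q^0$ we have $b=0$.

If $T\supseteq S$, the marginal ratio is $\nu_S\le\nu_T$. Otherwise choose $j\in S\setminus T$. The event $b=\mathbf e_j$ has probability at least $1/(2d)$ under $P$, and on this event $X_T$ has law $Q^0_T$. So the ratio is at most $2d$.

For $\theta\in\{-\epsilon,\epsilon\}^N$, define
$$
f_{\theta,j}(i,b_j)=\theta_i\big(1/|S|-b_j\big),\qquad\text{so that}\qquad h_\theta(X)=\theta_I\,\mathbf 1\{b=0\}\ \text{ almost surely}.
$$
Each class has at most $2^N$ elements, all bounded by $\epsilon$. One ball covers it at radii of at least $\epsilon$, and $2^N\le e^{H_j(\epsilon)}$ balls cover it at smaller radii. Thus Assumption 2.2 holds.

Changing one sign of $\theta$ changes the law of the sample by $2n\epsilon^2/(\nu_SN)$ in Kullback–Leibler divergence. If $n\epsilon^2\le\nu_SN/4$, Pinsker's inequality bounds the total variation distance by $1/2$. Under the uniform prior, any estimator then gets each sign wrong with probability at least $1/4$. Its average risk under $Q^0$ is at least $\epsilon^2/4$.

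Since $\nu_SN\ge\Gamma(\epsilon)/2$, this applies whenever $n\epsilon^2\le\Gamma(\epsilon)/8$. The input laws do not depend on $\theta$, so they may be revealed to the estimator.

**The term $\bar\nu\Psi$.** The construction hides confounding in a large feature space, in the spirit of Robins and Ritov (1997). The indistinguishability step is a soft-covering argument (Wyner, 1975).

Renumber the features so that $\Psi(\epsilon)=\delta^2H$ with $H=H_1(\delta)$. If $H<8$, then $\bar\nu\Psi/\log\bar\nu\le12\bar\nu\le12\,\Gamma$, and the first construction suffices. Otherwise put
$$
L=\lfloor e^H/2\rfloor,\qquad q=1/\bar\nu,\qquad\rho=\epsilon^2/\delta^2,\qquad\gamma=\delta/3 .
$$
Then $L\ge1024$ and $\log L\ge H/2$.

*The instances.* They are indexed by a sign $s\in\{-1,1\}$ and a coordinate $l\in[L]$. With probability $1-\rho$, all features equal a null symbol, at which all functions vanish. Otherwise $X_1=(b_1,\omega)$ with $\omega\in\{0,1\}^L$, and $X_j=b_j$ for $j\ge2$. The components are
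$$
f_1=s\gamma\,(1/d-b_1-2\omega_l),\qquad f_j=s\gamma\,(1/d-b_j)\quad(j\ge2).
$$
The coordinates of $\omega$ other than $\omega_l$ are independent Bernoulli$(q)$ variables, independent of everything else. A non-null input has one of three types:

| Type | Conditional probability | $b$ | $\omega_l$ | $h_0(X)$ |
|---|---|---|---|---|
| common | $1-q$ | uniform on $\{\mathbf e_1,\dots,\mathbf e_d\}$ | $0$ | $0$ |
| target | $q/2$ | $0$ | $0$ | $s\gamma$ |
| decoy | $q/2$ | $0$ | $1$ | $-s\gamma$ |

The class $\mathcal F_1$ has $2L\le e^H$ elements, all bounded by $\delta$. Every other class has two elements. Thus Assumption 2.2 holds.

Under $Q^0$, the input is of target type with probability $\rho$ and is null otherwise. Then $Q^0\le2\bar\nu P$. If $T\ne[d]$, choose $j\notin T$. Common inputs with $b=\mathbf e_j$ have probability at least $\rho/(2d)$, and their $X_T$ has the same law as for target inputs. So $Q^0_T\le2dP_T$.

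*The sign $s$ cannot be detected.* Give the estimator the values $h_0(X)$ at the training inputs, together with one independent unlabeled target input $X'$. Let $W$ denote all of this information except the vectors $\omega$. By the table, the law of $W$ does not depend on $(s,l)$. Arrange the observed vectors $\omega$, including that of $X'$, as the rows of a matrix.

Given $W$ and $s$, the type of every row is determined. Column $l$ equals the pattern that is $1$ on decoys and $0$ elsewhere, and all other entries are independent Bernoulli$(q)$. Let $\mathbb P_*$ be the reference law under which $W$ has the same distribution and *all* entries are independent Bernoulli$(q)$. It does not depend on $s$.

Let $\pi$ be the probability under $\mathbb P_*$, given $W$, that a column equals the pattern. Let $M$ be the number of columns that do. After averaging over $l$, the conditional likelihood ratio with respect to $\mathbb P_*$ is $M/(L\pi)$. Under $\mathbb P_*$, the variable $M$ is conditionally Binomial$(L,\pi)$. The conditional total variation distance is therefore at most $\tfrac12(L\pi)^{-1/2}$.

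Write $\pi=(1-q)\pi'$, where the first factor comes from $X'$. Since $q\le1/2$,
$$
\mathbb E\log\frac1{\pi'}=n\rho\Big[\frac q2\log\frac1q+\Big(1-\frac q2\Big)\log\frac1{1-q}\Big]\le4n\rho q\log\bar\nu .
$$
Suppose that $n\epsilon^2\le\bar\nu\Psi(\epsilon)/(128\log\bar\nu)$. Then the right side is at most $H/32\le(\log L)/16$. By Markov's inequality, $\pi'\ge L^{-1/2}$ with probability at least $7/8$. On this event, $L\pi\ge\sqrt L/2\ge16$.

For each $s$, the mixture over $l$ is thus within $1/8+1/8$ of $\mathbb P_*$ in total variation. The two mixtures are within $1/2$ of each other. Under the uniform prior on $(s,l)$, the sign of $\hat h(X')$ therefore differs from $s$ with probability at least $1/4$. Since $h_0(X')=s\gamma$, the average risk under $Q^0$ is at least $\rho\gamma^2/4=\epsilon^2/36$. ∎

*Proof of Corollary 4.2.* By (3), $\Gamma(\epsilon)=A\max_k\nu_{[k]}\epsilon^{-p_k}$. If $p_1>2$, summing a geometric series gives $\bar\Psi(\epsilon)\le C\epsilon^{2-p_1}$. If $p_1\le2$, then $\bar\Psi(\epsilon)\le C\log^2(1/\epsilon)\le C\epsilon^{-p_d}$. So Theorem 3.4 applies once
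$$
n\ge C\max_k\nu_{[k]}\epsilon^{-2-p_k}+C\bar\nu\epsilon^{-p_1}.
$$
This holds when $\epsilon^2$ is a large constant multiple of (2), with $\epsilon$ rounded up to a power of two. If that value exceeds $1/2$, the trivial bound $4d^2$ suffices.

For the lower bound, note that $\Psi(\epsilon)\ge\epsilon^{2-p_1}$. Apply Theorem 4.1 with $\epsilon^2$ a small constant multiple of the larger of the two claimed terms, with $\epsilon$ rounded down to a power of two. Finally, if $p_1\le2+p_d$, then $(\bar\nu/n)^{2/p_1}\le(\bar\nu/n)^{2/(2+p_d)}\le R_n$. ∎

*Proof of Example 4.4.* The unit Hölder ball has supremum-norm entropy at most $A\epsilon^{-1/\beta_j}$ (Kolmogorov and Tikhomirov, 1959). Hence $p_1\le2$, and Corollary 4.2 gives the upper bound.

For the lower bound, fix $k$ and take
$$
N=\big\lceil(n/\nu_{[k]})^{1/(2\beta_k+1)}\big\rceil,\qquad\epsilon=c_0N^{-\beta_k}.
$$
If $c_0\le1/2$ is small enough, disjoint smooth bumps show that each $\mathcal F_j$ with $j\le k$ interpolates any values in $[-\epsilon,\epsilon]$ on $2N$ equally spaced points. Identify these points with $[N]\times\{0,1\}$. The first construction above, with $S=[k]$, then lies inside the Hölder model. Its testing argument does not require $\epsilon$ to be a power of two, and $n\epsilon^2\le\nu_{[k]}N/4$. It gives $\mathfrak M_n\ge c\epsilon^2$, which is the claimed rate. ∎

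### B.5 Least Squares

*Proof of Proposition 3.1.* For a small absolute constant $c_0\le1/4$, put
$$
N=\lceil n^{p/(2+p)}\rceil,\qquad\gamma=\tfrac1{10}n^{-1/(2+p)},\qquad\theta^2=c_0\min\{1,\bar\nu\gamma^2\}.
$$
Let $X_2$ be a fair bit and let $X_1=(b,I)$, where $I$ is uniform on $[N]$ and independent of $(b,X_2)$. Under $P$, the bit $b$ is obtained by flipping $X_2$ with probability $1/\bar\nu$. Under $Q$, it is always flipped. The marginals agree and $Q\le\bar\nu P$. Take $h_0=0$ and
$$
\mathcal F_1=\{0\}\cup\{-\theta b+\gamma\sigma_I:\sigma\in\{-1,1\}^N\},\qquad\mathcal F_2=\{0,\theta X_2\}.
$$
Two balls cover $\mathcal F_1$ at radii of at least $\gamma$, and $\log|\mathcal F_1|\le N+1\le3\gamma^{-p}$. So the entropy bound holds.

Under $Q$, every nonzero element of $\mathcal F_1+\mathcal F_2$ equals $\theta X_2$ or $2\theta X_2$, plus a function of $I$. Its risk is therefore at least $\theta^2/4$. It remains to show that, with constant probability, zero is not a least squares solution.

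Let $S_i$ be the sum of the noise variables over the samples with $I=i$, and let $G=\sum_i|S_i|$. Since $N\le n$, we have $\mathbb ES_i^2=n/N$ and $\mathbb ES_i^4\le6(n/N)^2$. Hölder's inequality gives $\mathbb EG\ge\sqrt{nN/6}$, and Cauchy–Schwarz gives $\mathbb EG^2\le nN$. Also $\sqrt{nN}\ge10n\gamma$. By the Paley–Zygmund inequality, $2\gamma G>4n\gamma^2$ with probability at least $1/24$.

Consider $h=\theta(X_2-b)+\gamma\sigma_I$, where $\sigma_i$ is the sign of $S_i$. Let $M$ count the samples with $b\ne X_2$, and let $Z$ be the sum of $(X_2-b)\xi$ over the sample. The residual sum of squares of $h$, minus that of zero, is at most
$$
2\theta^2M+2\theta|Z|+2n\gamma^2-2\gamma G .
$$
We have $\mathbb EM=\mathbb EZ^2=n/\bar\nu$ and $n\gamma^2\ge1/100$. So the first two terms have total expectation at most $(2c_0+20\sqrt{c_0})\,n\gamma^2$. For small $c_0$, Markov's inequality bounds their sum by $2n\gamma^2$ with probability at least $47/48$.

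The displayed difference is thus negative with probability at least $1/48$. The expected test risk of least squares is at least $\theta^2/192$. ∎
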